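# How Long Is the Long Term? Price of Fairness with Many Rounds and Many Opportunities

Claude

*Autonomous unpublished manuscript*

## Abstract

In repeated selection, the price of bringing two groups' mean scores together can vanish when the horizon $T$ and the number $m$ of opportunities per score update are both large (Jabbari and Wang, 2026). We ask whether more rounds and more opportunities always help, and find that neither does. Suppose that no outcome is certain, and that low scores drift down while high scores drift up. We compute the limiting Price of Fairness (PoF) and show that it is governed by $c=\log T/(m\,x_{\max})$, where $x_{\max}$ is the score range. As $c$ grows, the PoF falls, vanishes on an explicit window, and can then jump back up. Inside the window, near-optimal fair policies close the gap in only a vanishing fraction of the rounds. If the decision-maker may select individuals whose scores drift down, the jump disappears, but the exponential wait can remain.

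## 1 Introduction

A loan changes the score on which the next loan is decided. Since the work of Liu et al. [13], this feedback has been a standard reason to judge a policy by the population it leaves behind.

Jabbari and Wang [10] require the final mean scores of two groups to differ by at most $\alpha$. In one round, this constraint can cost almost all of the utility. Over many rounds, they show that simple investment policies make it cheap. Their single-opportunity theorem assumes that the top score never fails. Their multi-opportunity theorem assumes positive drift at every score, and averages each update over at least $5(C^+-C^-)\log T$ outcomes. Both results suggest that patience and extra opportunities work in the same direction. We test this when every individual can fail and some scores drift down.

**Our Results and Contributions.** We work in the limit $m\,x_{\max}\to\infty$ with $T\gg x_{\max}$. This includes a fixed instance with many opportunities, and a fine score scale with a single opportunity.

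- **The exact price.** For the non-degrading policies of [10], Theorems 1 and 2 give the limiting PoF at all such horizons. They cover every $\alpha>0$ except the one at which feasibility is lost.
- **A two-sided window.** Every strictly feasible tolerance is free on an explicit interval of values of $c=\log T/(m\,x_{\max})$. For strict tolerances, the price is positive on both sides of the interval (Corollary 1). In one example, $m=1,2,3$ give prices $1/15$, $0$ and $0.36$ at the same horizon.
- **Free fairness is cosmetic.** Inside the window, every near-optimal policy keeps the unconstrained gap in almost all rounds (Corollary 2).
- **Unrestricted policies.** Theorem 3 gives the limit without the non-degrading restriction. The price then vanishes for all large $c$, but can be constant at every subexponential horizon.

## 2 Related Work

**Price of Fairness in Repeated Selection.** The closest work is [10], from which we take the model, the fairness notion and the investment policy. Its long-term results give sufficient conditions for a small PoF at a sufficiently large horizon. Our assumptions are complementary to theirs, and we obtain matching upper and lower bounds as a function of $T$ and $m$. Valdrighi et al. [17] give conditions under which a fairer policy dominates after one deployment.

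**Fairness in Stylized Dynamics.** Zhang and Hosoi [19] study a similar clipped walk with an absorbing top score. They show that the population splits in two, and that parity can require lowering the advantaged group. Equilibria of related models are studied in [14, 16, 18, 20], and fairness at a target date in [9]. Pokharel et al. [15] show that randomness can recreate disparities. Strategic responses to audits are studied in [3]. To our knowledge, none of these works determines how the PoF depends on the horizon.

**Metastability.** Our escape-time estimates follow classical ideas: quasi-potentials [7, 12], local adjustment coefficients [2], and exponential limits for rare events in regenerative processes [11]. The scaling $m\propto\log T$ resembles cooling in simulated annealing [8]. We prove the versions we need, which must be uniform in $m$. Our contribution is the solution of the constrained control problem built on them.

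## 3 Non-degrading Setting

### 3.1 Model and Notation

Let $N=x_{\max}$ be a positive integer, and divide scores by $N$ so that they lie in $[0,1]$. We call $0$ the *floor* and $1$ the *ceiling*. Group $g\in\{A,B\}$ has weight $w_g>0$ and initial score distribution $D_g$, with $w_A+w_B=1$. Write $a=C^+>0$ and $b=-C^->0$.

An individual selected at score $x$ has $K\sim\mathrm{Bin}(m,p(x))$ successes. Their score becomes
$$x+\xi/N\ \text{ clipped to }[0,1],\qquad\text{where }\xi=(a+b)K/m-b.$$
The drift is $d(x)=\mathbb E\xi=(a+b)p(x)-b$. The decision-maker earns $u(x)=p(x)U^++(1-p(x))U^-$ in expectation, where $U^+>0>U^-$. Multiplying $u$ by $m$ would not change the PoF. Unselected individuals keep their scores and yield nothing.

**Assumption 1.** The function $p$ is continuous and strictly increasing, and $0<p(0)<b/(a+b)<p(1)<1$.

Let $\theta\in(0,1)$ be the zero of $d$.

**Assumption 2.** $u(\theta)\le0<u(1)$.

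**Assumption 3.** $D_A$ stochastically dominates $D_B$, neither has an atom at $\theta$, and $D_B((\theta,1])>0$.

| Assumption | Justification |
|---|---|
| 1 | No outcome is certain, as with a logistic success curve. |
| 2 | The first inequality is the payoff condition of [10, 13]. The second makes some score profitable. |
| 3 | Group $A$ is advantaged, and both groups have members worth investing in. |

The unprofitable and degrading category $C_4$ of [10] is thus $[0,\theta)$. We call an individual *eligible* if their initial score exceeds $\theta$.

**Policies.** Let $Y_0,Y_1,\dots$ be an individual's scores after successive selections. This is a Markov chain, and $\Pr_x,\mathbb E_x$ refer to the start $Y_0=x$. A policy may use the group, the individual's history and private randomness.

The number $n\le T$ of selections is a randomized stopping time of $Y$, and every such stopping time is implementable. Selecting with the conditional probability given group, round and score reproduces the same score distributions [6]. The memoryless policies of [10] therefore attain the same outcomes. The utility and the signed final gap are
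$$V=\sum_g w_g\,\mathbb E_{D_g}\sum_{j<n}u(Y_j),\qquad \delta'=\mathbb E_{D_A}Y_n-\mathbb E_{D_B}Y_n .$$

Put $\zeta_v=\min\{j\ge0:Y_j<v\}$ and $\zeta=\zeta_\theta$. A policy is *non-degrading* if $n\le\zeta$, and this section allows only such policies. The *investment policy* is $n=T\wedge\zeta$.

Fix $\alpha>0$. A policy is *fair* if $|\delta'|\le\alpha$. For a given instance, $\mathrm{PoF}=1-\text{Fair-OPT}/\mathrm{OPT}$ compares the best fair utility with the best utility. We set $\mathrm{PoF}=1$ if no fair policy has nonnegative utility.

**The limit.** Only $N,m,T$ vary. With $M=mN$, we assume
$$M\to\infty,\qquad T/N\to\infty,\qquad (\log T)/M\to c\in[0,\infty].$$
In the *many-opportunity regime*, $N$ is fixed. In the *fine-score regime*, $N\to\infty$ and $m\ge1$ varies arbitrarily.

### 3.2 Barriers and Lifetimes

Let $\psi_x(\eta)=p(x)e^{-\eta a}+(1-p(x))e^{\eta b}$. Let $\lambda(x)$ be the nonzero root of $\psi_x(\eta)=1$, with $\lambda(\theta)=0$. By strict convexity of $\psi_x$, the function $\lambda$ is continuous and has the sign of $x-\theta$.

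**Definition 1 (Barrier).** Let $v\in[\theta,1)$. In the fine-score regime,
$$Q(v)=\int_v^1\lambda(x)\,dx .$$
In the many-opportunity regime, a *$v$-path* is a sequence $1=x_0,x_1,\dots,x_k$ with $x_1,\dots,x_{k-1}\in[v,1)$ and $x_k<v$. Its steps are $x_{j+1}=x_j+((a+b)f_j-b)/N$ with $f_j\in[0,1]$. Its *cost* is $\sum_{j<k}\mathrm{KL}(f_j\|p(x_j))$, where $\mathrm{KL}$ is the Bernoulli relative entropy. Then $NQ(v)$ is the infimum of the costs of $v$-paths.

We call $\tau=\mathbb E_1\zeta$ the *lifetime*.

**Proposition 1.** *$Q$ is finite, positive and strictly decreasing, and $\mathbb E_1\zeta_v=e^{M(Q(v)+o(1))}$. From any fixed score above $\theta$, the ratio $\zeta/\tau$ converges in law to a standard exponential variable.*

The lowest level reachable from the ceiling within the horizon is
$$y=y(c)=\inf\{v\in(\theta,1):Q(v)<c\},\qquad\inf\emptyset=1 .$$

**Technical Overview.** Eligible individuals climb quickly to the ceiling, where almost all utility is earned. Occasionally, a run of failures pulls one of them down. A decision-maker who stops selecting at that moment freezes the low score. Over a long horizon, a negligible share of the rounds suffices to catch nearly every member of $A$ close to level $y$. Extra opportunities make these runs rarer, which is why they raise the price.

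Once $T$ exceeds $\tau$, the conflict changes sides. Collecting all the utility now means selecting each individual until they fall into $C_4$. To keep members of $B$ at the ceiling, the decision-maker must give up their remaining lifetimes.

### 3.3 Price of Fairness

Let $s_g=D_g((\theta,1])$, $\ell_g=\int_{[0,\theta)}x\,dD_g$ and $S=w_As_A+w_Bs_B$. Define
$$\delta(v)=(\ell_A+s_Av)-(\ell_B+s_B),\qquad \delta_{\rm low}=(\ell_A+s_A\theta)-(\ell_B+s_B\theta).$$
Here $\delta(v)$ is the gap when the eligible members of $A$ end at $v$ and those of $B$ end at the ceiling. The gap is $\delta_{\rm low}$ when all of them end at $\theta$. Assumption 3 gives $\delta(1)\ge\delta_{\rm low}\ge0$.

For $r\in[0,s_A]$, let $\nu_r$ be the lowest-scoring part, of mass $r$, of $D_A$ restricted to $(\theta,1]$. Put $G(r)=\int(y-x)^+d\nu_r(x)$.

The following policies, mixed with the investment policy if necessary, approach the optimal fair utility.

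> **A closing-threshold policy** with parameters $r,v,T',T_B$.
> - Never select the members of $A$ in $\nu_r$.
> - Select the other members of $A$ with threshold $\theta$, and raise the threshold to $v$ in the last $T'$ rounds.
> - Select members of $B$ with threshold $\theta$ until round $T_B$, and then stop.

**Theorem 1 (Horizons shorter than the lifetime).** *Suppose $T/\tau\to0$. If $\alpha>\delta(y)-G(s_A)$, then*
$$\mathrm{PoF}\to\frac{w_Ar^*}{S},\qquad r^*=\min\{r:\delta(y)-G(r)\le\alpha\}.$$
*If $\alpha<\delta(y)-G(s_A)$, then eventually no policy is fair.*

The quantity $\delta(y)-G(r)$ is nondecreasing in $y$. In this range, the limiting price therefore weakly falls with $T$ and weakly rises with $m$.

**Theorem 2 (Longer horizons).** *Suppose $T/\tau\to\rho\in(0,\infty]$, and let $\beta=(\delta_{\rm low}-\alpha)/(s_B(1-\theta))$. If $\alpha>\delta(\theta)$, then*
$$\mathrm{PoF}\to\frac{w_Bs_B}{S}\cdot\frac{(\beta-e^{-\rho})^+}{1-e^{-\rho}} .$$
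*If $\alpha<\delta(\theta)$, then eventually no policy is fair.*

Tolerances below $\delta(\theta)$ are never feasible, and those above $\delta(1)$ are always free. Between them there is a window.

**Corollary 1 (The window).** *Let $\delta(\theta)<\alpha<\delta(1)$, and let $v_\alpha$ solve $\delta(v_\alpha)=\alpha$. Suppose $Q$ is continuous at $v_\alpha$.*

1. *If $c<Q(v_\alpha)$, then $\liminf\mathrm{PoF}>0$.*
2. *If $Q(v_\alpha)<c<Q(\theta)$, then $\mathrm{PoF}\to0$.*
3. *If $c>Q(\theta)$, then $\mathrm{PoF}\to w_B(\delta_{\rm low}-\alpha)^+/((1-\theta)S)$.*

Continuity always holds for fine scores, and otherwise fails for at most countably many $\alpha$. For a fixed instance with $m=\lceil\kappa\log T\rceil$, fairness is thus free when
$$\frac1{NQ(\theta)}<\kappa<\frac1{NQ(v_\alpha)} .$$
It is costly above this interval, and also below it when $\alpha<\delta_{\rm low}$.

**Corollary 2 (Free fairness is cosmetic).** *Suppose $T/\tau\to0$, and consider any policies with utility $(1-o(1))\mathrm{OPT}$. If $\delta^{(t)}$ is the gap at the start of round $t$, then $\frac1T\sum_{t=1}^T|\delta^{(t)}-\delta(1)|\to0$.*

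Inside the window, every near-optimal fair policy therefore exceeds the tolerance in all but $o(T)$ rounds. Appendix A contains the proofs for this section.

## 4 Unrestricted Setting

We now allow selections in $C_4$, for both OPT and Fair-OPT. The floor then acts as a second trap.

Reflect the instance by replacing $x$ with $1-x$, exchanging successes with failures, and exchanging $a$ with $b$. For $v\in(0,\theta]$, let $\hat Q(v)$ be the reflected barrier at $1-v$. For fine scores, $\hat Q(v)=\int_0^v|\lambda|$. Put
$$z=\sup\{v\in(0,\theta):\hat Q(v)<c\}\quad(\sup\emptyset=0),\qquad c^*=\min\{Q(\theta),\hat Q(\theta)\}.$$

**Theorem 3.** *Allow all policies.*

1. *If $c<c^*$, then the conclusions of Theorem 1 hold with $\delta(y)$ replaced by*
$$\hat\delta=s_Ay-s_B-\int_{[0,\theta)}\max\{x,z\}\,dD_B(x).$$
2. *If $c>c^*$, then $\mathrm{PoF}\to0$ for every $\alpha>0$.*

Enough patience thus makes every positive tolerance free, but the horizon required can be exponential in $m\,x_{\max}$. The proof is in Appendix B.

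## 5 A Worked Example

Take fine scores, $a=b=1$, $U^\pm=\pm1$ and $p(x)=1/(1+e^{4-8x})$. Then $\theta=1/2$, $\lambda(x)=8x-4$ and $Q(v)=4v(1-v)$. For $c\le1$, this gives $y=(1+\sqrt{1-c})/2$.

Let the groups have equal weight, and let $\alpha=0.2$. All of $A$ starts at $0.6$. Half of $B$ starts at $0.6$, and half at $0$. Then $\delta(v)=v-1/2$, $\delta_{\rm low}=1/4$ and $v_\alpha=0.7$. For non-degrading policies,
$$\lim\mathrm{PoF}=\begin{cases}\dfrac23\cdot\dfrac{\sqrt{1-c}-0.4}{\sqrt{1-c}-0.2}&0\le c\le0.84,\\[2mm] 0&0.84\le c<1,\\ 1/15&c>1.\end{cases}$$
The price is $1/2$ at every polynomial horizon $T\gg N$. By Theorem 2, it becomes positive again at $T\sim\tau\log5$. At the single horizon $T=\lceil e^{1.8N}\rceil$, the limits are as follows.

| $m$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| $\lim\mathrm{PoF}$ | 0.067 | 0 | 0.358 | 0.420 | 0.5 |

For unrestricted policies, $z=1-y$ and $\hat\delta=1.5y-1$. The price is still $1/2$ at $c=0$, and it first vanishes at $c=0.64$.

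## 6 Discussion and Future Work

A low long-term price does not by itself show that the disadvantaged group has gained. In the window of Corollary 1, it comes from choosing when to stop serving the advantaged group. Averaging over more outcomes removes that option and brings the price back.

Our results are limits, and we give no convergence rates. They do not cover horizons $T=O(N)$, tolerances exactly at the edge of feasibility, or the point $c=c^*$ in Theorem 3. They also rely on $p(1)<1$ and on unselected scores staying fixed. If unselected scores recover slowly, a frozen low score lasts only for a limited time. It would be interesting to know how much recovery closes the window.

## A Omitted Details from Section 3

### A.1 Technical Preliminaries

Let $\sigma=\min\{j\ge1:Y_j=1\text{ or }Y_j<\theta\}$. An *excursion* is the chain run from the ceiling until $\sigma$. For $v\in[\theta,1)$, put $q(v)=\Pr_1(\zeta_v\le\sigma)$.

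We write $\tilde Y_j$ for the score before clipping at step $j$. It equals $Y_j$ unless $Y_j\in\{0,1\}$. At score $x$,
$$\mathbb E\,e^{-M\eta\,\xi/N}=\psi_x(\eta)^m. \tag{1}$$
For $\eta>0$, this is decreasing in $x$. Throughout, $\varepsilon>0$ is small and fixed.

**Lemma 1.**

(a) *There is $h=O(M^2)$ such that, from any score, the expected time until the next visit to $\{0,1\}$ is at most $h$. In particular, $\mathbb E_x\sigma\le h$.*

(b) *Uniformly in $x\ge\theta$, $\Pr_x(Y_\sigma=1)=\Omega(1/M)$.*

(c) *For $\theta<v\le x$, we have $\Pr_x(\zeta_v\le\sigma)\le e^{-M\lambda(v)(x-v)}$ and $\mathbb E_x(\zeta_v\wedge\sigma)\le(1+a)N/d(v)$.*

(d) *Uniformly in $x\ge v\ge\theta$, a step from $x$ that is conditioned to land below $v$ lands below $v-\varepsilon$ with probability $e^{-\Omega(M)}$.*

*Proof.* (a) Assumption 1 gives $\mathbb E\xi^2=\Omega(1/m)$ uniformly in $x$. Also $(x-\theta)d(x)\ge0$. Until the visit, $(\tilde Y-\theta)^2$ therefore grows by $\Omega(1/(mN^2))$ per step in expectation. It is at most $(1+a+b)^2$, so optional stopping gives the bound.

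(b) The process $(\tilde Y_{j\wedge\sigma}-\theta)^+$ is a submartingale bounded by $1+a$. It vanishes at $\sigma$ unless $Y_\sigma=1$. Since $\mathbb E\xi\ge0$, its mean after one step is at least
$$\frac{\mathbb E\xi^+}{N}\ge\frac{\mathbb E|\xi|}{2N}\ge\frac{\mathbb E\xi^2}{2(a+b)N}=\Omega(1/M).$$

(c) By (1), $e^{-M\lambda(v)\tilde Y}$ is a supermartingale until $\zeta_v\wedge\sigma$. This gives the first bound, which is Lundberg's inequality [1]. For the second, $\tilde Y\le1+a$ has drift at least $d(v)/N$ until that time.

(d) Landing below $v$ means $K\le k$ for an integer $k\le mp$, where $p=p(x)$. Landing below $v-\varepsilon$ requires $K\le k-j$, where $j=\lfloor\varepsilon M/(a+b)\rfloor$. For $1\le i\le mp$,
$$\frac{\Pr(K=i-1)}{\Pr(K=i)}=\frac{i(1-p)}{(m-i+1)p}\le\frac i{mp}.$$
Multiplying $j$ consecutive ratios gives $\Pr(K=i-j)\le e^{-j(j-1)/(2m)}\Pr(K=i)$ for all $i\le k$. Sum over $i\le k$, and note that $j(j-1)/(2m)=\Omega(M)$. ∎

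### A.2 Proof of Proposition 1

The proposition follows from the next two lemmas.

**Lemma 2.** *For $v\in[\theta,1)$, $q(v)=e^{-M(Q(v)+o(1))}$. The function $Q$ is finite, positive and strictly decreasing.*

*Proof.* **Fine scores.** Let $\Lambda\ge0$ be continuous on $[\theta,1]$, and extend it to $\mathbb R$ by constants. Put $F(x)=\exp(M\int_x^1\Lambda)$. Steps have size $O(1/N)$. By uniform continuity and (1), uniformly in $x$ and $m$,
$$\mathbb EF(x+\xi/N)=F(x)\big(\psi_x(\Lambda(x))\,e^{o(1)}\big)^m .$$

For the upper bound, let $v>\theta$ and $\Lambda=(1-\varepsilon)\lambda$. Then $\max_{x\in[v,1]}\psi_x(\Lambda(x))<1$, so $F(\tilde Y)$ is a supermartingale until $\zeta_v\wedge\sigma$. Hence $q(v)\le1/F(v)=e^{-(1-\varepsilon)MQ(v)}$. The bound at $\theta$ follows from $q(\theta)\le q(v)$ as $v\downarrow\theta$.

For the lower bound, let $v\ge\theta$ and $\Lambda=\lambda+\varepsilon$. Then $\min_{x\in[\theta,1]}\psi_x(\Lambda(x))>1$. Clipping at the ceiling only increases $F$, and for large $N$ the floor is more than one step away from $[\theta,1]$. Since $F(Y)\ge1$, the process $F(Y)$ gains $\Omega(1)$ per step in expectation until $\zeta_v$. Thus $\mathbb E_1\zeta_v=O(F(v-b/N))$.

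The number of excursions begun before $\zeta_v$ is geometric with mean $1/q(v)$. Therefore $1/q(v)\le\mathbb E_1\zeta_v\le e^{M(Q(v)+\varepsilon+o(1))}$.

**Many opportunities.** We use the standard bounds [4]
$$(m+1)^{-1}e^{-m\mathrm{KL}(i/m\|p)}\le\Pr(K=i)\le e^{-m\mathrm{KL}(i/m\|p)}.$$
Take any $v$-path, and round each $f_j$ down to a multiple of $1/m$. The points move down by $O(1/m)$. The chain follows the rounded path with probability $e^{-m(\text{cost}+o(1))}$, and then $\zeta_v\le\sigma$. This proves the lower bound on $q(v)$.

For the upper bound, let $v>\theta$, $\eta=\lambda(v)/2$ and $\gamma=\psi_v(\eta)<1$. The process $\gamma^{-mj}e^{M\eta(1-\tilde Y_j)}$ is a supermartingale until $\zeta_v\wedge\sigma$. Hence $\Pr_1(\zeta_v\wedge\sigma>k)\le\gamma^{mk}$. Counting the shorter paths gives
$$q(v)\le\gamma^{mk}+k(m+1)^ke^{-MQ(v)},$$
and a large fixed $k$ proves the bound.

A $v$-path is either already a $\theta$-path, or becomes one after a further downward step of length $v-\theta$. As $v\downarrow\theta$, that step's cost tends to zero, because its success fraction and success probability both tend to $p(\theta)$. So $Q(\theta)\le\liminf_{v\downarrow\theta}Q(v)$. Now $q(\theta)\le q(v)$ gives the bound at $\theta$.

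**Properties of $Q$.** Finiteness is immediate from Definition 1, using all $f_j=0$ in the second case. Positivity follows from Lemma 1(c) with $x=1$.

Finally, let $\theta\le v<v'=v+3\varepsilon<1$. To get below $v$, an excursion must first get below $v'$. It must then either overshoot by more than $\varepsilon$, or descend from at least $v+2\varepsilon$ to below $v+\varepsilon$. Lemma 1(c,d) gives $q(v)\le q(v')e^{-\Omega(M)}$, so $Q(v)>Q(v')$. ∎

**Lemma 3.** *Fix $x>\theta$.*

(a) *With $\Pr_x$-probability $1-o(1)$, $Y_\sigma=1$ and $\min_{j\le\sigma}Y_j\ge x-\varepsilon$. If $t/N\to\infty$, then $\sigma/t\to0$ in probability.*

(b) *For $v\in[\theta,1)$, we have $\mathbb E_1\zeta_v\ge1/q(v)$ and $\Pr_1(\zeta_v\le T)\le Tq(v)$. From every start, $\mathbb E\zeta_v\le2h/q(v)$.*

(c) *Under $\Pr_x$, $\zeta/\tau$ converges in law to a standard exponential variable. The function $R(x')=\mathbb E_{x'}\zeta$ is at most $\tau+h$, and $R/\tau\to1$ uniformly on $[\theta+\varepsilon,1]$.*

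(d) *For every $t$, $\Pr_x(\sigma\le t<\zeta,\ Y_t<1-\varepsilon)\le hq(1-\varepsilon)=o(1)$. Uniformly over stopping times $n\le T\wedge\zeta$,*
$$\mathbb E_x\#\{j<n:Y_j<1-\varepsilon\}=o(T\wedge\tau).$$

*Proof.* (a) Apply Lemma 1(c) with $v=x-\varepsilon$.

(b) Excursions are i.i.d., with mean length $L\in[1,h]$. Each goes below $v$ with probability $q(v)$. Apply Wald's identity and a union bound, adding at most $h$ for the initial segment.

(c) From the ceiling, $\zeta$ is the total length of $J$ excursions, where $J$ is geometric with parameter $q=q(\theta)$. Since $\sigma^2\le2\sum_{j<\sigma}(\sigma-j)$, the Markov property gives $\mathbb E_1\sigma^2\le2h^2$. Wald's two identities [5] give $\tau=L/q$ and $\mathbb E_1(\zeta-LJ)^2\le2h^2/q$. Hence
$$\mathbb E_1(\zeta/\tau-qJ)^2\le2h^2q\to0,$$
and $qJ$ has the exponential limit. Part (a) extends the limit to the start $x$. For $x'\ge\theta$, we have $R(x')=\mathbb E_{x'}\sigma+\tau\Pr_{x'}(Y_\sigma=1)$. The claims about $R$ follow from Lemma 1(a,c).

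(d) Before it ends, an excursion spends at most $hq(1-\varepsilon)$ steps below $1-\varepsilon$ in expectation. Summing over the last visit to the ceiling before $t$ gives the first claim.

The event $\{j<n\}$ is known at time $j$. The expected count is therefore at most $\mathbb E_x(\sigma\wedge T)+hq(1-\varepsilon)\mathbb E_xn$. The first term is $o(T)$ by (a), and is at most $h=o(\tau)$. For the second term, use $\mathbb E_xn\le T\wedge(\tau+h)$. ∎

### A.3 Two Reductions

Estimates for a fixed initial score extend to the eligible population by dominated convergence. Ineligible individuals are never selected. By Lemma 3(d) and continuity of $u$, uniformly over non-degrading policies,
$$V=u(1)\sum_gw_g\mathbb E_{D_g}n+o(T\wedge\tau). \tag{2}$$
The investment policy maximizes $n$, so it is asymptotically optimal. By Lemma 3(c),
$$\mathrm{OPT}\sim\begin{cases}Su(1)T&\text{if }T/\tau\to0,\\ Su(1)\tau(1-e^{-\rho})&\text{if }T/\tau\to\rho>0.\end{cases} \tag{3}$$

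Next, let $T/\tau\to\rho\in[0,\infty]$. Under the investment policy, a fraction $e^{-\rho}$ of eligible individuals ends near the ceiling, by Lemma 3. The rest end near $\theta$, by Lemma 1(d). Its gap therefore tends to $e^{-\rho}\delta(1)+(1-e^{-\rho})\delta_{\rm low}\ge0$.

If another policy has $\delta'<-\alpha$, some mixture with the investment policy has $\delta'=-\alpha$. The mixing loses at most $o(\mathrm{OPT})$. Hence **it suffices to construct policies with $\delta'\le\alpha$.**

### A.4 Proof of Theorem 1

**Lower bound on the price.** With probability $1-o(1)$, the chain of an eligible individual satisfies
$$Y_j\ge Y_0-\varepsilon\ \ (j\le\sigma),\qquad Y_j\ge y-\varepsilon\ \ (\sigma\le j\le T). \tag{4}$$
The first part is Lemma 3(a). If $y=\theta$, the second part holds because $\Pr(\zeta\le T)\to0$. If $y>\theta$, then $Q(y-\varepsilon)>Q(y-\varepsilon/2)\ge c$. So $Tq(y-\varepsilon)\to0$, and Lemma 3(b) applies.

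Take any policy. Let $\nu$ be the measure of initial scores of the eligible members of $A$ who have $n<\sigma$, and let $r$ be its mass. These individuals receive at most $\sigma\wedge T$ selections, which is $o(T)$ in expectation. By (2),
$$V\le(S-w_Ar+o(1))\,u(1)T. \tag{5}$$

By (4), letting $\varepsilon\downarrow0$, the final mean of $A$ is at least $\ell_A+s_Ay-\int(y-x)^+d\nu-o(1)$. The integral is at most $G(r)$, because $\nu\le D_A$ and the integrand is nonincreasing. The final mean of $B$ is at most $\ell_B+s_B$. Every fair policy therefore satisfies
$$\delta(y)-G(r)\le\alpha+o(1). \tag{6}$$
This is eventually impossible if $\alpha<\delta(y)-G(s_A)$. Otherwise, continuity of $G$ gives $\liminf r\ge r^*$. Now (3) and (5) give the lower bound.

**Upper bound on the price.** We can choose $r$ arbitrarily close to $r^*$ such that $\delta(y)-G(r)<\alpha$ and $\nu_r$ is carried by $(\theta,y)$. If $\delta(y)<\alpha$, take $r=0$. Otherwise $G(r^*)<G(s_A)$, so $r^*<D_A((\theta,y))$, and any slightly larger $r$ works.

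Use the closing-threshold policy with this $r$ and $T_B=T$. If $y=1$, take $v=1$ and $T'=0$. Otherwise, take $v$ slightly above $y$. Then $Q(v)<c$, so we can choose $h/q(v)\ll T'\ll T$. By Lemma 3(b) and Markov's inequality, the eligible members of $A$ outside $\nu_r$ end at or below $v$ with probability $1-o(1)$. Thus
$$\delta'\le\delta(y)-G(r)+(v-y)+o(1),$$
which is below $\alpha$ when $v$ is close to $y$.

Every eligible individual outside $\nu_r$ has $n\ge\zeta\wedge(T-T')$. By (2), $V\ge(S-w_Ar-o(1))u(1)T$. Let $r\to r^*$. ∎

### A.5 Proof of Theorem 2

Since $\delta(\theta)=\delta_{\rm low}-s_B(1-\theta)$, the sign of $\alpha-\delta(\theta)$ is the sign of $1-\beta$.

**Lower bound on the price.** Take any policy. Eligible individuals have $Y_n\ge Y_\zeta$. By Lemma 1(d), the final mean of $A$ is thus at least $\ell_A+s_A\theta-o(1)$.

Let $f$ be the fraction of eligible members of $B$ who end at or above $\theta+\varepsilon$. The final mean of $B$ is at most $\ell_B+s_B(\theta+\varepsilon+(1-\theta)f)$. Fairness forces
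$$f\ge\beta-\varepsilon/(1-\theta)-o(1).$$
For small $\varepsilon$, this is impossible if $\beta>1$.

Since $n\le\zeta$, the strong Markov property gives $\mathbb E_xn=R(x)-\mathbb E_xR(Y_n)$. By Lemma 3(c), the eligible members of $B$ receive at most $(1-f+o(1))\tau$ selections on average. In either group, that average is also at most $(1-e^{-\rho}+o(1))\tau$. Using (2) and letting $\varepsilon\downarrow0$,
$$\limsup\frac{\text{Fair-OPT}}{u(1)\tau}\le w_As_A(1-e^{-\rho})+w_Bs_B\big(1-\max\{\beta,e^{-\rho}\}\big). \tag{7}$$

**Upper bound on the price.** Choose a finite $t\in(0,\rho]$ such that $e^{-t}>\beta$, with $e^{-t}$ arbitrarily close to $\max\{\beta,e^{-\rho}\}$. Use the closing-threshold policy with $r=0$, $T_B=T\wedge\lfloor t\tau\rfloor$, and $v$ slightly above $\theta$. Since $Q(v)<Q(\theta)$, we can choose $h/q(v)\ll T'\ll\tau$.

The eligible members of $A$ end below $v$ with probability $1-o(1)$. By Lemma 3, a fraction $e^{-t}+o(1)$ of those in $B$ ends near the ceiling. By Lemma 1(d), the rest end near $\theta$. Hence
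$$\delta'\le\delta_{\rm low}+(v-\theta)-s_B(1-\theta)e^{-t}+o(1),$$
which is below $\alpha$ when $v$ is close to $\theta$.

By (2) and Lemma 3(c), $V/(u(1)\tau)$ tends to $w_As_A(1-e^{-\rho})+w_Bs_B(1-e^{-t})$. So (7) is tight, and dividing by (3) proves the theorem. ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 1.* By Proposition 1, $T/\tau\to0$ if $c<Q(\theta)$, and $T/\tau\to\infty$ if $c>Q(\theta)$.

In case 1, continuity at $v_\alpha$ gives $y>v_\alpha$, so $\delta(y)>\alpha$. Since $G(r)\le r$, inequality (6) bounds $r$ away from zero, and (5) gives the claim. In case 2, we have $y<v_\alpha$, so Theorem 1 applies with $r^*=0$. Case 3 is Theorem 2 with $\rho=\infty$. ∎

*Proof of Corollary 2.* By (2) and (3), the eligible members of both groups have $\mathbb E(T-n)=o(T)$. By Lemma 3(d), they therefore spend $o(T)$ rounds below $1-\varepsilon$ in expectation. The mean of group $g$ never exceeds $\ell_g+s_g$. Its time-averaged shortfall from that value is at most $\varepsilon+o(1)$. Let $\varepsilon\downarrow0$. ∎

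## B Omitted Details from Section 4

The reflected instance satisfies Assumption 1, which is all that Lemmas 1–3 use. We write $\hat q$ for the reflected counterpart of $q$, indexed like $\hat Q$.

### B.1 Proof of Theorem 3, Part 1

For eligible individuals, $\Pr(\zeta\le T)\to0$. Replacing their $n$ by $n\wedge\zeta$ changes the utility by $o(T)$ and the means by $o(1)$. Their analysis in Appendix A.4 therefore stands.

Now take an initial score $x<\theta$, and apply Lemma 3(c) and (4) to the reflected instance. With probability $1-o(1)$, the chain stays at or below both $\theta$ and $\max\{x,z\}+\varepsilon$ for $T$ steps. Since $u\le0$ on $[0,\theta]$, these individuals contribute at most $o(T)$ utility. So (3), (5) and the mixing reduction still hold. Ineligible members of $A$ end at or above $0$, which gives (6) with $\hat\delta$ in place of $\delta(y)$.

For the matching policy, add two rules to the closing-threshold policy.

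- Select the ineligible members of $A$ until they reach the floor.
- If $z>0$, fix $v'$ slightly below $z$. Select the members of $B$ who start below $v'$ until they exceed it.

Limit both rules to $T''$ rounds, where $N\ll T''\ll T$ and, if $z>0$, $T''\gg h/\hat q(v')$. This is possible because $\hat Q(v')<c$. By the reflected Lemma 3(a,b), both rules finish with probability $1-o(1)$. They cost $o(T)$ utility. Letting $v'\uparrow z$ gives the upper bound with $\hat\delta$. ∎

### B.2 Proof of Theorem 3, Part 2

Let $H_1$ and $H_0$ be the suprema, over starting scores, of the expected times to hit the ceiling and the floor.

By the reflected Lemma 3(b), the chain gets above $\theta$ in expected time at most $2h/\hat q(\theta)$. By Lemma 1(a,b), an attempt of expected length at most $h$ then ends at the ceiling with probability $\Omega(1/M)$. Repeating the attempts, and arguing symmetrically for the floor, gives
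$$H_1=O(M^3)/\hat q(\theta),\qquad H_0=O(M^3)/q(\theta)=O(M^3\tau).$$

**Case 1: $\hat Q(\theta)<c\le Q(\theta)$.** Select everyone in every round. Between successive visits to the ceiling, the expected time below $1-\varepsilon$ is at most $hq(1-\varepsilon)+q(\theta)H_1=o(1)$. Summing over the last visit to the ceiling gives
$$\Pr(Y_t<1-\varepsilon)\le H_1/t+o(1)$$
uniformly in $t\ge1$. Since $H_1=o(T)$, both final means tend to $1$, and the utility is $(1-o(1))u(1)T$. As $\mathrm{OPT}\le u(1)T$, the PoF tends to zero.

**Case 2: $c>Q(\theta)$.** Put $T'=\lceil MH_0\rceil$. The ratio $T/\tau$ is exponentially large in $M$, so
$$T'=o(T),\qquad H_0T'/T=o(\tau). \tag{8}$$

Run copies of the chain from all scores, using the same uniform variables to decide successes. This coupling preserves order. All copies have merged once the copy started at the ceiling hits the floor. That happens by time $T'$ with probability at least $1-1/M$.

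Let $W_t(x)$ be the optimal utility from score $x$ with $t$ rounds left. Thus $W_0=0$ and
$$W_t(x)=\max\{0,\ u(x)+\mathbb E_xW_{t-1}(Y_1)\}.$$
By induction and the coupling, $W_t(x)$ is nondecreasing in $t$ and $x$. The rule $n^*=\min\{j:W_{T-j}(Y_j)=0\}$ is optimal and ignores the group.

If $W_{T-T'}(0)>0$, this rule selects everyone for the first $T'$ rounds. The coupling then gives $|\delta'|\le1/M$, so the PoF is zero for large $M$.

Suppose instead that $W_{T-T'}(0)=0$. Let $\omega=\min\{j\ge0:Y_j=0\}$ and $\phi(x)=\mathbb E_x\sum_{j<\omega}u(Y_j)$. Then $\phi(0)=0$ and $|\phi|=O(H_0)$.

Choose $\varepsilon$ with $u(1-\varepsilon)>0$, and split the path before $\omega$ at its visits to the ceiling. By Lemma 1(a), the expected number of steps below $1-\varepsilon$ is at most $h+H_0hq(1-\varepsilon)=o(\tau)$. Hence $\phi\ge-o(\tau)$ uniformly.

Let $\gamma$ and $L$ be the expected utility and the expected length of a cycle from the floor back to the floor. Then $u(x)+\mathbb E_x\phi(Y_1)-\phi(x)=\gamma\mathbf 1\{x=0\}$. With $Z_n=\#\{j<n:Y_j=0\}$, every bounded stopping time therefore satisfies
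$$\mathbb E_x\sum_{j<n}u(Y_j)=\phi(x)-\mathbb E_x\phi(Y_n)+\gamma\,\mathbb E_xZ_n. \tag{9}$$
The same identity with $u\equiv1$ gives $|L\,\mathbb E_xZ_t-t|\le H_0$ for deterministic $t$.

Apply (9) with $x=0$ and $n=T-T'$. The left side is at most $W_{T-T'}(0)=0$, so $\gamma^+/L=O(H_0/T)$. The rule $n^*$ never selects at the floor from time $T'$ on, so $Z_{n^*}\le Z_{T'}$. By (8) and (9),
$$W_T(x)\le\phi(x)+o(\tau)+\frac{\gamma^+}{L}(T'+H_0)=\phi(x)+o(\tau).$$

Finally, take $n=\omega\wedge T$. Then $Z_n=0$ and $\Pr(Y_n\ne0)\le H_0/T$. Both final means tend to zero, so this policy is eventually fair. By (8) and (9), it earns at least $\phi(x)-O(H_0^2/T)=\phi(x)-o(\tau)$ from score $x$, and so loses only $o(\tau)$. The investment policy shows that $\mathrm{OPT}=\Omega(\tau)$. Hence $\mathrm{PoF}\to0$. ∎
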